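\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\Cm}{C_{\mathrm{mem}}}
\newcommand{\Cc}{C_{\mathrm{com}}}

\begin{document}

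\title{Wiretap Channels of Type II with Colluding Eavesdroppers: Semantic Security under Limited Communication or Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the wiretap channel of type II (WTC II), an eavesdropper reads any $\alpha n$ of the $n$ inputs to a discrete memoryless channel. Goldfeld, Cuff and Permuter showed that its semantic-security capacity is $C(\alpha)=\max[I(U;Y)-\alpha I(U;X)]$. We prove that, for every such channel, each rate below $C(\alpha)$ remains achievable against a coalition that jointly reads the entire codeword. The coalition may have $\log_2(\delta n)$ members who each tap any $\alpha n$ positions and who exchange $\delta n$ bits interactively, where $\delta>0$ depends on the channel, on $\alpha$ and on the rate. The same holds for an eavesdropper that reloads a buffer of $\alpha n$ symbols arbitrarily often, if it keeps $\delta n$ bits between loads and addresses the codeword in at most $\delta n$ packets of its choice. For coalitions with disjoint taps and $\lambda n$ bits of communication, we give single-letter bounds on the capacity. They coincide for binary symmetric and erasure channels at all $\alpha\in(0,1)$ and $\lambda\geq0$. They agree to first order in $\lambda$ whenever $C(\alpha)$ is positive and has a unique maximizer.

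The direct proofs rest on two soft-covering lemmas that hold simultaneously for doubly-exponentially many strategies, including strategies designed for the codebook. A plain union bound over these strategies loses the benefit of channel prefixing. We avoid that loss by simulating the prefix channel packet by packet in the first lemma, and by approximating likelihood ratios level by level in the second.
\end{abstract}

\section{Introduction}

A secrecy guarantee depends both on how leakage is measured and on what the adversary may observe. Semantic security (SS) settles the first issue: it asks for negligible leakage under every message distribution \cite{BTV}. This paper concerns the second. Wiretap models usually assume that some part of the transmission is seen by no adversary. That assumption fails when several devices tap different parts and talk to each other, or when one device with a small buffer can revisit the codeword. The failure can be total. In a binary linear coset code each message bit is a parity of transmitted bits, so devices that divide the codeword among them recover it by announcing one bit each. We show that suitable codes withstand such attacks at no cost in rate when the amount communicated or remembered is sublinear, and we quantify the cost when it is linear.

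Wyner \cite{Wyner} and Csisz\'ar and K\"orner \cite{CK} determined the secrecy capacity when the eavesdropper's channel is memoryless. Ozarow and Wyner \cite{OW} let the eavesdropper choose which $\alpha n$ symbols to read, and solved this WTC II for a noiseless main channel. Nafea and Yener \cite{NY15} gave bounds for a noisy main channel. Goldfeld, Cuff and Permuter \cite[Theorem 2]{GCP} then proved that, for every discrete memoryless channel (DMC), the SS-capacity is
\begin{equation}
C(\alpha)=\max_{U-X-Y}\big[I(U;Y)-\alpha I(U;X)\big].\label{eq:C}
\end{equation}

Later work added a noisy view of the untapped symbols \cite{NY18}, general type-constrained states \cite{GCPav}, and adversarial bit flips \cite{Wang}. Efficient constructions under various assumptions appear in \cite{Chou,HMW}, and adaptively chosen taps are studied for binary secret sharing in \cite{Lin}. In none of these models can the adversary compute on more than $\alpha n$ noiseless symbols. Adversaries that see everything but retain little come from cryptography. Examples are the bounded-storage model \cite{Maurer}, leakage-resilient storage \cite{DDV}, and bounded-collusion protocols \cite{KMS,CGG}, on which our coalition model is based. That literature does not address capacity over a noisy main channel. Two eavesdroppers with memoryless observations and a limited link between them are considered in \cite{MP}.

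We first strengthen \eqref{eq:C} for every DMC. Each rate below $C(\alpha)$ is achievable against $\log(\delta n)$ type II eavesdroppers with arbitrary, possibly overlapping taps who exchange $\delta n$ bits, for some $\delta>0$ (Corollary~\ref{cor:coalition}). Their computation is unrestricted. The direct part of \cite[Theorem 2]{GCP} is the case of one eavesdropper. The underlying result, Theorem~\ref{thm:mem}, allows an eavesdropper to reload its buffer without limit, as long as it reads whole packets from a partition of the positions into at most $\delta n$ packets. A persistent memory of $\lambda n$ bits then costs at most $\lambda$ in rate. If $C(\alpha)>0$, every $\lambda>0$ has a positive cost, so a sublinear memory is the most that can be tolerated at full capacity.

We then study linear communication among any number of eavesdroppers with disjoint taps. Theorem~\ref{thm:com} gives single-letter bounds, and Theorem~\ref{thm:exact} identifies cases in which they are tight. For a binary symmetric channel (BSC) with crossover probability $p$, the capacity is
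\begin{equation}
\max_{q\in[0,1/2]}\big[\alpha h(q*0)+(1-\alpha)h(q*d)-h(q*p)\big],\qquad 1-h(d)=\min\Big\{1,\frac{\lambda}{1-\alpha}\Big\}.\label{eq:introBSC}
\end{equation}
The coalition is thus exactly as harmful as one eavesdropper who reads a fraction $\alpha$ of the symbols and sees the rest through a BSC with crossover probability $d\leq 1/2$. For a general DMC and $\lambda>0$ we do not claim that our bounds coincide.

The main obstacle is the auxiliary variable $U$. The soft-covering lemma of \cite{GCP} handles exponentially many subsets, whereas a single announced bit can be any one of doubly-exponentially many functions of a subset. The usual counting argument for random codes (see, e.g., \cite{DDV}) needs a randomization rate of $\alpha H(X)$ in place of $\alpha I(U;X)$. It therefore gives only $\max[I(X;Y)-\alpha H(X)]$. For a BSC with $1-h(p)\leq\alpha<(1-2p)^2$ this is zero, although $C(\alpha)>0$. Our lemmas show that the prefix channel from $U$ to $X$ reduces the effective number of strategies by the required amount.

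Section~\ref{sec:prelim} collects notation and standard facts. Section~\ref{sec:soft} proves the two soft-covering lemmas. Sections~\ref{sec:mem} and~\ref{sec:com} treat limited memory and limited communication, respectively, and Section~\ref{sec:summary} concludes.

\section{Notations and Preliminaries}\label{sec:prelim}

Alphabets are finite and logarithms are to base $2$. We write $[1:n]=\{1,\dots,n\}$, $[y]^+=\max\{y,0\}$, $\ab=1-\alpha$ and $p*q=p(1-q)+q(1-p)$. The binary entropy function is $h$. Sequences are in boldface, $\bx^{\cS}$ is the restriction of $\bx$ to $\cS$, $N(x|\bx)$ counts the occurrences of $x$ in $\bx$, and $\nu_{\bx}$ is the type of $\bx$. Total variation is $\|P-Q\|=\max_{\cA}|P(\cA)-Q(\cA)|$.

Given a probability mass function (PMF) $Q_{U,X}$, we remove letters of zero marginal probability. The letter $Q$ then also denotes its product extensions, their marginals and their conditionals. The information density is $i(\bu;\bx)=\log\frac{Q(\bx|\bu)}{Q(\bx)}$. The bottleneck function \cite{WW} is
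\begin{equation}
\Gamma(r)=\sup\big\{I(U;T):\ U-X-T,\ I(X;T)\leq r\big\}.\label{eq:IB}
\end{equation}
It is nondecreasing, concave by time sharing, and at most $\min\{r,I(U;X)\}$.

Besides Hoeffding's inequality and lemma, we use the following facts. The first three can be found in \cite{BLM}.
\begin{enumerate}
\item[F1.] (Bernstein) Let $\zeta\in(0,1]$. The average of $N$ independent and identically distributed (i.i.d.) variables in $[0,B]$ with mean at most $\mu$ deviates from its mean by $\zeta\mu$ or more with probability at most $2e^{-\zeta^2N\mu/(3B)}$.
\item[F2.] For a finite class $\cF$ of $[0,1]$-valued functions and $N$ i.i.d. samples, the largest absolute difference between a sample mean and the corresponding true mean has expectation at most $\sqrt{\ln(2|\cF|)/(2N)}$.
\item[F3.] (McDiarmid) If changing one of $N$ independent arguments changes $\Psi$ by at most $1/N$, then $\PP(\Psi>\E\Psi+y)\leq e^{-2Ny^2}$.
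\item[F4.] (Marton \cite{Marton}) A PMF $P$ and a product PMF $P'$ on $\cU^k$ can be coupled with expected Hamming distance at most $\sqrt{kD(P\|P')}$.
\item[F5.] (\cite{AS}) If two PMFs of $(M,Z)$ are within total variation $\eta\leq1/2$, their values of $H(M|Z)$ differ by at most $\eta\log|\mathcal{M}|+h(\eta)$.
\item[F6.] (Csisz\'ar--K\"orner \cite{CK}) Let $M-\bX-(\bY,\bZ)$, where the second link is a DMC used $n$ times. Then $I(M;\bY)-I(M;\bZ)=n[I(U;Y|V)-I(U;Z|V)]$ for some $(V,U)-X-(Y,Z)$ in which $X$ is distributed as a uniformly chosen coordinate of $\bX$.
\end{enumerate}

\section{Soft Covering for Programs and Protocols}\label{sec:soft}

Fix $\alpha\in(0,1)$. We consider two ways of observing $\bx\in\cX^n$.

\begin{definition}[Program]\label{def:program}
A $(K,\ell)$-program has a partition of $[1:n]$ into at most $K$ \emph{packets}, which need not be intervals or have equal sizes. A \emph{window} is a union of packets with at most $\alpha n$ positions. The program has at most $2^\ell$ states, one of which is initial. Each state $v$ has a window $\cS_v$ and an arbitrary function of $\bx^{\cS_v}$ that either names the next state or stops. The output is $Z=(v,\bx^{\cS_v})$ if the program stops in $v$, and $Z=\bot$ if it never stops.
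\end{definition}

\begin{definition}[Protocol]\label{def:protocol}
An $\ell$-protocol has any number of parties, who hold pairwise disjoint sets of at most $\alpha n$ positions each. It is a binary tree of depth at most $\ell$ in which every node belongs to a party. At an internal node, the owner announces an arbitrary binary function of its symbols, and this bit selects the next node. The output $Z$ consists of the leaf reached and all symbols held by the owner of that leaf.
\end{definition}

An $\ell$-protocol with $L$ parties is an $(L+1,\ell+1)$-program. Programs are more general, since their windows may overlap and their memory may be overwritten.

Fix $Q_{U,X}$ and $\tilde R>0$, and put $N=\lceil2^{n\tilde R}\rceil$. Let $\mathbb{B}_n=\{\bU(w)\}_{w\in[1:N]}$ be i.i.d. according to $Q_U^n$, and let
\begin{equation}
P^{(\mathbb{B}_n)}(\bx)=\frac1N\sum_{w=1}^NQ\big(\bx\big|\bU(w)\big).
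\end{equation}
For a program or a protocol, $P_Z^{(\mathbb{B}_n)}$ and $Q_Z$ denote the PMFs of its output when its input has PMF $P^{(\mathbb{B}_n)}$ and $Q_X^n$, respectively.

\begin{lemma}[Soft Covering for Programs]\label{lem:program}
Let $\lambda\geq0$ and $\tilde R>\alpha I(U;X)+\lambda$. There are $\delta,\gamma_1,\gamma_2>0$ such that, for all large $n$,
\begin{equation}
\PP\Big(\max\big\|P_Z^{(\mathbb{B}_n)}-Q_Z\big\|>2^{-n\gamma_1}\Big)\leq e^{-2^{n\gamma_2}},\label{eq:soft}
\end{equation}
where the maximum is over all $(\delta n,(\lambda+\delta)n)$-programs.
\end{lemma}

\begin{lemma}[Soft Covering for Protocols]\label{lem:protocol}
Let $\lambda\geq0$ and $\tilde R>\alpha I(U;X)+\ab\,\Gamma(\lambda/\ab)$. There are $\delta,\gamma_1,\gamma_2>0$ such that \eqref{eq:soft} holds for all large $n$, with the maximum over all $(\lambda+\delta)n$-protocols.
\end{lemma}

\begin{remark}
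The maximum is inside the probability, so the strategy may depend on the codebook. If $\tilde R<I(U;X)$, the PMFs $P^{(\mathbb{B}_n)}$ and $Q_X^n$ are themselves nearly singular. The lemmas say that these strategies cannot detect the difference, although they may read every symbol.
\end{remark}

The first proof uses the finite-alphabet form of the functional representation of Li and El Gamal \cite{LEG}, only as a tool of analysis. Its last step applies McDiarmid's inequality as in \cite{YC}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:program}]
Write $I=I(U;X)$ and choose $\epsilon\in(0,1)$ with
\begin{equation}
(1+\epsilon)(\alpha I+\epsilon)+\lambda+3\epsilon\leq\tilde R.\label{eq:eps1}
\end{equation}
By complementation, the total variation is attained on an event that excludes $\bot$. The indicator $F(\bx)$ of such an event is computed by a program in which stopping is replaced by accepting or rejecting. Call such an $F$ a \emph{test}. Fix a partition into $K\leq\delta n$ packets, and let
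\begin{equation}
\Psi=\max_F\bigg|\frac1N\sum_{w}\sum_{\bx}Q\big(\bx\big|\bU(w)\big)F(\bx)-\E_QF(\bX)\bigg|,\label{eq:Psi}
\end{equation}
where $F$ ranges over the tests with this partition and $N_0=\lfloor2^{n(\lambda+\delta)}\rfloor$ states.

\emph{Step 1: Simulating the prefix channel.} For each packet $\cJ$ and each $\bx\in\cX^{\cJ}$, let $E_{\cJ,\bx}$ be exponential with mean one. These variables are independent of each other and of the codebook. Denote their collection by $\omega$, and define $g_\omega:\cU^n\to\cX^n$ packet by packet:
\begin{equation}
g_\omega(\bu)^{\cJ}=\arg\min_{\bx\in\cX^{\cJ}}\frac{E_{\cJ,\bx}}{Q(\bx|\bu^{\cJ})}.\label{eq:argmin}
\end{equation}
A ratio with zero denominator is infinite. The ratios in \eqref{eq:argmin} are independent exponentials whose rates sum to one. Hence the minimizer has PMF $Q(\cdot|\bu^{\cJ})$, and the minimum value $E'_{\cJ}$ is a mean-one exponential independent of the minimizer. In particular, $g_\omega(\bu)\sim Q(\cdot|\bu)$ for every $\bu$. Moving the expectation over $\omega$ outside the maximum gives
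\begin{equation}
\Psi\leq\E_\omega\max_F\bigg|\frac1N\sum_wF\big(g_\omega(\bU(w))\big)-\E_{\bU\sim Q}F\big(g_\omega(\bU)\big)\bigg|.\label{eq:jensen}
\end{equation}

\emph{Step 2: Each window takes few values.} Given $\omega$, call $\bu$ \emph{good} if $\bx=g_\omega(\bu)$ satisfies
\begin{equation}
\sum_{\cJ}\Big(\big[i(\bu^{\cJ};\bx^{\cJ})-|\cJ|I\big]^++\log(1+E'_{\cJ})\Big)\leq\epsilon n.\label{eq:good}
\end{equation}
Let $\bU\sim Q$ be independent of $\omega$. Then $(\bU,g_\omega(\bU))\sim Q^n_{U,X}$, and the $E'_{\cJ}$ are independent of this pair and of each other. Hoeffding's lemma gives a constant $c>0$, depending only on $Q_{U,X}$, such that for $s\in(0,1]$,
\[
\E\,2^{s[i(\bU^{\cJ};\bX^{\cJ})-|\cJ|I]^+}\leq1+2^{cs^2|\cJ|}\leq2\cdot2^{cs^2|\cJ|},\qquad\E(1+E'_{\cJ})^s\leq2.
\]
Take $s=\min\{1,\epsilon/(2c)\}$ and require $\delta\leq s\epsilon/8$. Markov's inequality yields
\begin{equation}
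\PP(\bU\text{ is not good})\leq4^K2^{n(cs^2-s\epsilon)}\leq2^{-ns\epsilon/4}.\label{eq:bad}
\end{equation}

For $\bx\in\cX^{\cJ}$ put $\kappa_{\cJ}(\bx)=\max\{1,E_{\cJ,\bx}/Q(\bx)\}$. For a window $\cS$ put
\[
\cD_{\cS}=\Big\{\bx\in\cX^{\cS}:\ \prod_{\cJ\subseteq\cS}\kappa_{\cJ}(\bx^{\cJ})\leq2^{n(\alpha I+\epsilon)}\Big\}.
\]
At $\bx=g_\omega(\bu)$ we have $E_{\cJ,\bx^{\cJ}}/Q(\bx^{\cJ})=E'_{\cJ}2^{i(\bu^{\cJ};\bx^{\cJ})}$. Thus $\log\kappa_{\cJ}(\bx^{\cJ})$ is at most $|\cJ|I$ plus the term of $\cJ$ in \eqref{eq:good}. Those terms are nonnegative, so for good $\bu$,
\begin{equation}
g_\omega(\bu)^{\cS}\in\cD_{\cS}\quad\text{for every window }\cS.\label{eq:allwindows}
\end{equation}
The density of $E_{\cJ,\bx}/Q(\bx)$ is at most $Q(\bx)$. Therefore
\[
\E\sum_{\bx\in\cX^{\cJ}}\kappa_{\cJ}(\bx)^{-(1+\epsilon)}\leq\int_0^\infty\max\{1,y\}^{-(1+\epsilon)}dy=1+\frac1\epsilon.
\]
Bound the indicator of $\cD_{\cS}$ by $\big(2^{n(\alpha I+\epsilon)}/\prod_{\cJ\subseteq\cS}\kappa_{\cJ}\big)^{1+\epsilon}$ and use independence across packets. There are at most $2^K$ windows, so $\Delta=\sum_{\cS}|\cD_{\cS}|$ satisfies
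\begin{equation}
\E\Delta\leq2^K(1+1/\epsilon)^K\,2^{n(1+\epsilon)(\alpha I+\epsilon)}.\label{eq:Delta}
\end{equation}

\emph{Step 3: Counting tests.} Let $\cF_\omega$ be the class of functions $\bu\mapsto F(g_\omega(\bu))\ind\{\bu\text{ is good}\}$. By \eqref{eq:allwindows}, such a function is determined by the window $\cS_v$ of each state and by the values of that state's transition on $\cD_{\cS_v}$. Hence
\[
\log|\cF_\omega|\leq N_0\big(K+\Delta\log(N_0+2)\big).
\]
Require also $\delta(2+\log(1+1/\epsilon))\leq\epsilon$. Then \eqref{eq:eps1} and \eqref{eq:Delta} give $\E\ln(2|\cF_\omega|)=O(n)2^{n(\tilde R-2\epsilon)}$. For fixed $\omega$, apply F2 to $\cF_\omega$ in \eqref{eq:jensen}. The sequences that are not good contribute at most their empirical frequency plus their probability. Averaging over $\omega$ and using \eqref{eq:bad} and the concavity of the square root, we obtain
\begin{equation}
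\E\Psi\leq2\cdot2^{-ns\epsilon/4}+O(\sqrt n)\,2^{-n\epsilon}.
\end{equation}

\emph{Step 4: Concentration.} Choose $\gamma_1\in(0,\tilde R/4]$ with $\E\Psi\leq\frac122^{-n\gamma_1}$ for large $n$. Replacing one codeword changes \eqref{eq:Psi} by at most $1/N$. By F3, $\PP(\Psi>2^{-n\gamma_1})\leq\exp(-\frac122^{n\tilde R/2})$. A union bound over the at most $n^n$ partitions proves \eqref{eq:soft} with $\gamma_2=\tilde R/3$.
\end{IEEEproof}

Lemma~\ref{lem:program} charges one bit of randomness for each bit that the adversary retains. To charge less, we need to know how much the event $\bX\in\cA$ can reveal about $\bU$. For $k\leq n$, call $\bx\in\cX^k$ \emph{$\eta$-balanced} if $|N(x|\bx)-kQ_X(x)|\leq\eta n$ for all $x$. The next lemma is a version of the image-size bound of Ahlswede, G\'acs and K\"orner \cite{AGK}. The form needed here is proved in the Appendix.

\begin{lemma}[Likelihood of a Set]\label{lem:image}
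Suppose that $\theta\in[0,1]$ and $\Gamma(r)\leq a+\theta r$ for all $r\geq0$. For every $\epsilon>0$ there are $\eta,\beta>0$ with the following property. Let $k\leq n$, let $\cA\subseteq\cX^k$ be a nonempty set of $\eta$-balanced sequences, and put $\phi(\bu)=Q(\cA|\bu)/Q(\cA)$. Under $Q^k_{U,X}$ conditioned on $\bX\in\cA$, each of the events
\begin{equation}
\big\{i(\bU;\bX)>kI(U;X)+\epsilon n\big\},\qquad\Big\{\log\phi(\bU)>ka+\theta\log\frac1{Q(\cA)}+\epsilon n\Big\}\label{eq:events}
\end{equation}
has probability at most $2^{-\beta n}$.
\end{lemma}

The second proof replaces mixtures by sample averages, as in Maurey's empirical method \cite{Pisier} and in resolvability \cite{HV}. The point is that a high level of a likelihood ratio makes concentration weaker, but can be described by proportionally fewer samples.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:protocol}]
Write $I=I(U;X)$. Take a supporting line $a+\theta r$ of $\Gamma$ at $\lambda/\ab$, with $0\leq a\leq I$ and $0\leq\theta\leq1$. For $\lambda=0$, take $a=0$ and $\theta=1$. Put $L_0=\lceil2/\alpha\rceil+1$, and choose $\epsilon>0$ with
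\begin{equation}
\alpha I+\ab a+\theta\lambda+(L_0+9)\epsilon\leq\tilde R.\label{eq:eps2}
\end{equation}
Let $\delta=\epsilon$ and $\zeta=2^{-\epsilon n}$, and take $\eta,\beta$ from Lemma~\ref{lem:image}.

\emph{Step 1: Reduction to rectangles.} Give each untapped position to a new party. Merge two parties whenever their union has at most $\alpha n$ positions. At the end at most one party holds $\alpha n/2$ positions or fewer. This leaves a partition $\cS_1,\dots,\cS_L$ with $L\leq L_0$ and $k_j=|\cS_j|\leq\alpha n$. Any event determined by the output is a disjoint union of at most $2^{n(\lambda+\epsilon)}$ rectangles $\cA=\cA_1\times\dots\times\cA_L$, one for each leaf, where $\cA_j\subseteq\cX^{\cS_j}$.

Remove from each $\cA_j$ the sequences that are not $\eta$-balanced. Then discard the rectangles with $Q(\cA)<2^{-n(\lambda+2\epsilon)}$. The total $Q$-probability lost is at most $2L_0|\cX|e^{-2\eta^2n}+2^{-\epsilon n}$. Total variation is the largest amount by which $Q$ exceeds $P^{(\mathbb{B}_n)}$ on an event. It therefore suffices to prove, outside a set of codebooks of doubly-exponentially small probability, that
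\begin{equation}
\frac{P^{(\mathbb{B}_n)}(\cA)}{Q(\cA)}=\frac1N\sum_w\prod_{j=1}^L\phi_j\big(\bU(w)^{\cS_j}\big)\geq1-2^{-\Omega(n)}\label{eq:rect}
\end{equation}
uniformly over all such partitions and all balanced rectangles with $Q(\cA)\geq2^{-n(\lambda+2\epsilon)}$. Here $\phi_j(\bu)=Q(\cA_j|\bu)/Q(\cA_j)$. Below, expectations of functions of $\bu$ are under $Q$.

\emph{Step 2: Truncation.} Define
\[
B_j=2^{k_jI+\epsilon n},\qquad b_j=k_ja+\theta\log\frac1{Q(\cA_j)}+\epsilon n,\qquad t_j^\star=\big\lceil\min\{b_j,\log B_j\}\big\rceil,
\]
\[
\rho_j(\bx,\bu)=2^{i(\bu;\bx)}\ind\{2^{i(\bu;\bx)}\leq B_j\},\qquad\psi_j(\bu)=\sum_{\bx\in\cA_j}\frac{Q(\bx)}{Q(\cA_j)}\rho_j(\bx,\bu).
\]
Then $\psi_j\leq\min\{\phi_j,B_j\}$ and $\E\psi_j\leq1$. The quantity $\E[\psi_j\ind\{\phi_j\leq2^{b_j}\}]$ is the conditional probability, given $\bX\in\cA_j$, that neither event in \eqref{eq:events} occurs. Consequently,
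\begin{equation}
\E\min\{\psi_j,2^{t_j^\star}\}\geq1-2^{1-\beta n}.\label{eq:mass}
\end{equation}

\emph{Step 3: Approximating each level.} Let $\sigma_0(y)=\min\{y,1\}$ and $\sigma_t(y)=\min\{y,2^t\}-\min\{y,2^{t-1}\}$ for $t\geq1$. Thus $\min\{\psi_j,2^{t_j^\star}\}=\sum_{t=0}^{t_j^\star}\sigma_t(\psi_j)$. Fix $j$ and an integer $t\geq0$ with $2^t\leq2B_j$. Draw
\[
M_{j,t}=\lceil n^2\zeta^{-2}B_j2^{-t}\rceil\leq2n^2\zeta^{-2}B_j2^{-t}
\]
independent samples $\bx$ from $Q(\cdot|\cA_j)$, and let $\hat\psi$ be the average of the functions $\rho_j(\bx,\cdot)$. For each $\bu$, F1 with $\mu=\max\{\psi_j(\bu),2^t\}$ shows that
\begin{equation}
\big|\min\{\hat\psi(\bu),2^t\}-\min\{\psi_j(\bu),2^t\}\big|\leq\zeta2^t\label{eq:sup}
\end{equation}
except with probability $2e^{-n^2/3}$. There are at most $|\cU|^n$ sequences $\bu$, so for large $n$ some sample satisfies \eqref{eq:sup} for all of them. Fix that sample and put $g_{j,t}=[\sigma_t(\hat\psi)-\zeta2^t]^+$.

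Since $\sigma_t(y)$ is a $1$-Lipschitz function of $\min\{y,2^t\}$, we have
\[
0\leq\sigma_t(\psi_j)-g_{j,t}\leq2\zeta2^t\,\ind\{\sigma_t(\psi_j)>0\}.
\]
For $t\geq1$ the last event is $\{\psi_j>2^{t-1}\}$, whose probability is at most $2^{1-t}$. Hence, for all $t$,
\begin{equation}
0\leq g_{j,t}\leq\sigma_t(\psi_j)\leq2^t,\qquad\E\sigma_t(\psi_j)-4\zeta\leq\E g_{j,t}\leq1.\label{eq:bracket}
\end{equation}
The function $g_{j,t}$ depends on $\cA_j$ only through the sample. As $\cA_j$ varies, it therefore ranges over a class $\cG_{j,t}$ of size at most $|\cX|^{nM_{j,t}}$, which does not depend on the codebook.

\emph{Step 4: A union bound for each vector of levels.} Call $\mathbf{t}=(t_1,\dots,t_L)$ \emph{admissible} if, for every $j$,
\begin{equation}
1\leq 2^{t_j}\leq2B_j,\qquad\log B_j+\sum_{j'\neq j}t_{j'}\leq n(\tilde R-6\epsilon).\label{eq:adm}
\end{equation}
For large $n$, every $\mathbf{t}$ with $0\leq t_j\leq t_j^\star$ is admissible. Indeed, the left side of the second condition is at most
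\[
k_jI+(n-k_j)a+\theta n(\lambda+2\epsilon)+L_0(\epsilon n+1),
\]
and we may use $k_j\leq\alpha n$, $a\leq I$ and \eqref{eq:eps2}.

Fix an admissible $\mathbf{t}$ and put $\Lambda=2^{n\tilde R-\sum_jt_j}$. By \eqref{eq:adm}, $\Lambda\geq2^{6\epsilon n}B_j2^{-t_j}\geq2^{6\epsilon n-1}$ for every $j$. A product $\prod_jg_j(\bu^{\cS_j})$ with $g_j\in\cG_{j,t_j}$ is at most $2^{\sum_jt_j}$. Its mean is $\prod_j\E g_j\leq1$, because the sets $\cS_j$ are disjoint. By F1, its average over the codebook is within $\zeta$ of its mean except with probability $2e^{-\zeta^2\Lambda/3}$. The natural logarithm of the number of these products is at most
\[
n\ln|\cX|\sum_jM_{j,t_j}=O(n^3)\,\zeta^{-2}2^{-6\epsilon n}\Lambda\leq\zeta^2\Lambda/6
\]
for large $n$. So all of them are accurate except with probability $2\exp(-2^{4\epsilon n}/12)$. There are at most $L_0^n$ partitions, each with polynomially many admissible $\mathbf{t}$. The total exceptional probability remains doubly-exponentially small.

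For any other codebook, use $\phi_j\geq\sum_{t\leq t_j^\star}g_{j,t}$ and expand the product in \eqref{eq:rect}. By \eqref{eq:mass} and \eqref{eq:bracket},
\[
\frac{P^{(\mathbb{B}_n)}(\cA)}{Q(\cA)}\geq\prod_{j=1}^L\Big(1-2^{1-\beta n}-4\zeta(t_j^\star+1)\Big)-\zeta\prod_{j=1}^L(t_j^\star+1).
\]
Since $t_j^\star=O(n)$ and $L\leq L_0$, this proves \eqref{eq:rect}.
\end{IEEEproof}

\section{Wiretap Channel II with Limited Memory}\label{sec:mem}

\subsection{Problem Definition}

The main channel is a DMC $Q_{Y|X}$ with Shannon capacity $C_0>0$. The legitimate parties share no randomness, and the adversary knows the code.

\begin{definition}[Code]
An $(n,R)$ code has a message set $\mathcal{M}=[1:\lceil2^{nR}\rceil]$, a stochastic encoder from $\mathcal{M}$ to $\cX^n$, and a decoder from $\mathcal{Y}^n$ to $\mathcal{M}$. A sequence of codes is \emph{reliable} if its error probability, maximized over the messages, tends to zero.
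\end{definition}

\begin{definition}[Semantic Security]
A sequence of codes is \emph{semantically secure} against a class of strategies if there is $\gamma>0$ such that, for all large $n$,
\begin{equation}
\max I(M;Z)\leq e^{-n\gamma}.\label{eq:sem}
\end{equation}
The maximum is over all message PMFs and all strategies in the class, and $Z$ is the output of the strategy on the transmitted sequence.
\end{definition}

By conditioning, \eqref{eq:sem} also covers a strategy that is drawn at random, independently of the transmission, and revealed along with $Z$.

\begin{definition}[SS-Capacity with Limited Memory]
Fix integers $K_n\to\infty$ with $K_n=o(n)$. The capacity $\Cm(\alpha,\lambda)$ is the supremum of the rates of reliable code sequences that are semantically secure against all $(K_n,\lambda n)$-programs.
\end{definition}

None of our bounds depends on the choice of $K_n$. For $\lambda=0$ a program has one state, and the model is the WTC II.

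\subsection{Results}

We begin with an upper bound that serves both this section and the next. For $(V,U)-X-(Y,T)$, let
\begin{equation}
J=I(U;Y|V)-\alpha I(U;X|V)-\ab I(U;T|V),\label{eq:J}
\end{equation}
and define
\begin{equation}
\overline C(\alpha,\lambda)=\sup_{Q_X}\ \inf_{Q_{T|X}:\ \ab I(X;T)\leq\lambda}\ \sup_{Q_{V,U|X}}J.\label{eq:upper}
\end{equation}

\begin{proposition}[Upper Bound]\label{prop:converse}
Let $\alpha\in(0,1)$ and $\lambda>0$. Suppose that a reliable sequence of $(n,R)$ codes is semantically secure against all $(\lambda n-1)$-protocols with at most $\lceil2/\alpha\rceil+1$ parties. Then $R\leq\overline C(\alpha,\lambda)$. In particular, $\Cm(\alpha,\lambda)\leq\overline C(\alpha,\lambda)$.
\end{proposition}

\begin{theorem}[Limited Memory]\label{thm:mem}
For every DMC with $C_0>0$, every $\alpha\in(0,1)$ and every $\lambda\geq0$,
\begin{equation}
\big[C(\alpha)-\lambda\big]^+\leq\Cm(\alpha,\lambda)\leq\big[1-\lambda/C_0\big]^+C(\alpha).\label{eq:mem}
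\end{equation}
Moreover, for each $0\leq R<C(\alpha)-\lambda$ there are $\delta>0$ and a reliable sequence of $(n,R)$ codes that is semantically secure against all $(\delta n,(\lambda+\delta)n)$-programs.
\end{theorem}

Taking $\lambda=0$ in the last assertion shows that the capacity is exactly $C(\alpha)$ when the memory and the number of packets are both $o(n)$. The number of times the buffer is reloaded plays no role.

Next, a \emph{coalition of size $L$} is a protocol with $L$ parties and two additional freedoms. The tapped sets may overlap, and each party may choose its set of at most $\alpha n$ positions when it first acts, as a function of the bits announced so far.

\begin{corollary}[Collusion at Full Capacity]\label{cor:coalition}
For every DMC, every $\alpha\in(0,1)$ and every $0\leq R<C(\alpha)$, there are $\delta>0$ and a reliable sequence of $(n,R)$ codes that is semantically secure against all coalitions of size at most $\log(\delta n)$ that announce at most $\delta n$ bits. No rate above $C(\alpha)$ has this property.
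\end{corollary}

\begin{remark}
As $\alpha\downarrow0$, both sides of \eqref{eq:mem} tend to $[C_0-\lambda]^+$. With a small buffer, each bit of memory thus costs one bit of message on every DMC.
\end{remark}

\subsection{Proofs}

\subsubsection{Proposition~\ref{prop:converse}}
One party reads a random subset, and the others simulate a test channel on the remaining symbols by rejection sampling (cf.\ \cite{HJMR}). Fix $\epsilon\in(0,1)$ and let $M$ be uniform. For each type $P$, fix a channel $Q^P_{T|X}$ that is feasible in \eqref{eq:upper} for $Q_X=P$ and comes within $\epsilon$ of the infimum. Let $Q_T^P$ be its output PMF under $P$.

Mark the positions independently as \emph{read}, \emph{described} or \emph{skipped}, with probabilities $(1-\epsilon)\alpha$, $(1-\epsilon)\ab$ and $\epsilon$. Party $0$ holds the read positions and owns all leaves. The other positions are divided among at most $\lceil2/\alpha\rceil$ helpers, with at most $\alpha n$ for each. Every party announces how often each letter occurs under each mark in its set. This takes $O(\log n)$ bits and reveals $P=\nu_{\bX}$.

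Consider one helper, and condition on $\bX=\bx$ and on the marks. On its described positions, let $P_1=\prod_iQ^P_{T|X}(\cdot|x_i)$ and $P_2=\prod_iQ_T^P$. Put $B=2^{D(P_1\|P_2)+n^{2/3}}$, which is determined by the announced counts. The helper scans a public i.i.d. list drawn from $P_2$, accepts an entry $\mathbf{t}$ with probability $\min\{1,P_1(\mathbf{t})/(BP_2(\mathbf{t}))\}$, and announces the first accepted index. Different helpers use independent lists and coins.

Every letter in $\bx$ has $P(x)\geq1/n$, so each single-letter log-likelihood ratio is at most $\log n$. Under $P_1$ it is below $-y$ with probability at most $2^{-y}$. Hence $\log(P_1/P_2)$ has variance $O(n\log^2n)$, and Chebyshev's inequality gives
\[
\sum_{\mathbf{t}}\min\{P_1(\mathbf{t}),BP_2(\mathbf{t})\}=1-o(1).
\]
The accepted entry has a PMF proportional to this minimum, which is within $o(1)$ of $P_1$. Each entry is accepted with probability $(1-o(1))/B$, so the index is at most $nB$ with probability $1-o(1)$.

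Given $\bx$, the sum of $D(P_1\|P_2)$ over the helpers is a sum of $n$ independent terms in $[0,\log n]$, determined by the marks. Its mean is at most $(1-\epsilon)\lambda n$. Therefore, with probability $1-o(1)$, at most $\lambda n-1$ bits are announced and party $0$ holds at most $\alpha n$ positions. If either limit would be exceeded, the protocol is aborted. All estimates are uniform in $\bx$. Fixing the marks, lists and coins gives a protocol of the allowed kind.

Define $\bZ$ as follows. Its $i$th entry consists of the mark of $i$, together with $X_i$ if $i$ is read, or an independent output of $Q^{\nu_{\bX}}_{T|X}(\cdot|X_i)$ if $i$ is described. Party $0$ obtains a pair whose joint PMF with $M$ is within $o(1)$ of that of $(M,\nu_{\bX},\bZ)$. By \eqref{eq:sem} and F5, $nR\leq H(M|\bZ,\nu_{\bX})+o(n)$. Fano's inequality gives $H(M|\bY,\nu_{\bX})=o(n)$. Thus
\[
nR\leq I(M;\bY|\nu_{\bX})-I(M;\bZ|\nu_{\bX})+o(n).
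\]
Given $\nu_{\bX}=P$, both channels are memoryless and a uniformly chosen coordinate of $\bX$ has PMF $P$. By F6, the conditional difference divided by $n$ equals
\[
I(U;Y|V)-(1-\epsilon)\big[\alpha I(U;X|V)+\ab I(U;T|V)\big]\leq\overline C(\alpha,\lambda)+\epsilon+\epsilon\log|\cX|
\]
for some $(V,U)$. Let $n\to\infty$ and then $\epsilon\to0$. The claim about $\Cm$ follows because these protocols are $(K_n,\lambda n)$-programs for large $n$.

\subsubsection{Theorem~\ref{thm:mem} -- Converse}
For $\lambda=0$ this is \cite[Theorem 2]{GCP}. For $\lambda>0$, put $\tau=\min\{1,\lambda/(\ab C_0)\}$. Let $T$ be the output of a copy of the main channel with probability $\tau$, and an erasure otherwise. This test channel is feasible for every $Q_X$, and
\[
J=(1-\ab\tau)I(U;Y|V)-\alpha I(U;X|V).
\]
If $\tau=1$, then $J\leq0$ by data processing. Otherwise
\[
J\leq(1-\lambda/C_0)\big[I(U;Y|V)-\alpha I(U;X|V)\big]\leq(1-\lambda/C_0)C(\alpha).
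\]
Proposition~\ref{prop:converse} completes the proof.

\subsubsection{Theorem~\ref{thm:mem} -- Direct Part}\label{sec:direct}
The code is the random wiretap code with channel prefixing of \cite{CK,GCP}. Let $Q_{U,X}$ attain \eqref{eq:C}, and choose $\tilde R$ with
\[
\alpha I(U;X)+\lambda<\tilde R<I(U;Y)-R.
\]

\textbf{Codebook and Encoder:} For each of $2|\mathcal{M}|$ provisional messages $m$, draw an independent codebook $\{\bU(m,w)\}_{w\in[1:N]}$ as in Section~\ref{sec:soft}. To send $m$, choose $w$ uniformly and pass $\bU(m,w)$ through $Q_{X|U}^n$.

\textbf{Error Analysis:} Since $R+\tilde R<I(U;Y)$, joint typicality decoding of $(m,w)$ has vanishing expected average error probability. By Markov's inequality, the average error probability is $o(1)$ for a $1-o(1)$ fraction of the codebooks.

\textbf{Security Analysis:} Apply Lemma~\ref{lem:program} to each message and take a union bound. With probability $1-o(1)$,
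\begin{equation}
\|P_{Z|M=m}-Q_Z\|\leq2^{-n\gamma_1}\label{eq:each}
\end{equation}
for all $m$ and all $(\delta n,(\lambda+\delta)n)$-programs.

Fix a codebook with both properties and keep the $|\mathcal{M}|$ messages with the smallest error probabilities. Their maximal error probability is at most twice the previous average, and \eqref{eq:each} is unaffected. For any $P_M$, \eqref{eq:each} gives $\|P_{M,Z}-P_MQ_Z\|\leq2^{-n\gamma_1}$. By F5,
\begin{equation}
I(M;Z)\leq2^{-n\gamma_1}\log|\mathcal{M}|+h(2^{-n\gamma_1}),\label{eq:tvmi}
\end{equation}
which decays exponentially.

\subsubsection{Corollary~\ref{cor:coalition}}
Use the preceding codes with $\lambda=0$, and decrease $\delta$ so that $\delta\leq\gamma_1/2$. Fix a coalition and an event determined by its output. Split the event according to the leaf reached. Along the path to a given leaf, the at most $\log(\delta n)$ tapped sets are fixed. Group the positions according to which of these sets contain them. This yields at most $\delta n$ packets, and each tapped set is a window. A program with at most $\delta n+1$ states can check the announced bits along the path, stop at the first disagreement, and otherwise output the symbols of the leaf's owner. By \eqref{eq:each}, the probabilities of this part of the event under $M=m$ and under $Q$ differ by at most $2^{-n\gamma_1}$.

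Summing over at most $2^{\delta n}$ leaves gives $\|P_{Z|M=m}-Q_Z\|\leq2^{-n\gamma_1/2}$, and SS follows as in \eqref{eq:tvmi}. The last assertion is the converse of \cite[Theorem 2]{GCP}, applied to a coalition of size one.

\section{Wiretap Channel II with Limited Communication}\label{sec:com}

An announced bit describes $\bX$, while security depends on what it reveals about $\bU$. For eavesdroppers with disjoint taps, Lemma~\ref{lem:protocol} turns this difference into rate.

\subsection{Problem Definition}

\begin{definition}[SS-Capacity with Limited Communication]
The capacity $\Cc(\alpha,\lambda)$ is the supremum of the rates of reliable code sequences that are semantically secure against all $\lambda n$-protocols of Definition~\ref{def:protocol}.
\end{definition}

The numbers of parties and of rounds are unrestricted. For $\lambda=0$ the model is again the WTC II.

\subsection{Results}

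Define
\begin{equation}
\underline C(\alpha,\lambda)=\sup_{Q_{U,X}}\ \inf_{Q_{T|X}:\ \ab I(X;T)\leq\lambda}\big[I(U;Y)-\alpha I(U;X)-\ab I(U;T)\big].\label{eq:lower}
\end{equation}
Data processing gives $\underline C(\alpha,\lambda)\geq[C(\alpha)-\lambda]^+$.

\begin{theorem}[Limited Communication]\label{thm:com}
For every DMC, every $\alpha\in(0,1)$ and every $\lambda\geq0$,
\begin{equation}
\underline C(\alpha,\lambda)\leq\Cc(\alpha,\lambda)\leq\overline C(\alpha,\lambda).
\end{equation}
\end{theorem}

To state when the bounds are tight, represent $Q_{U,X}$ by the law $\xi$ of the posterior $Q_{X|U}(\cdot|U)$. This is a probability measure on the simplex of PMFs on $\cX$. For any channel $Q_{T|X}$,
\begin{equation}
I(U;T)=H\Big(\int\pi Q_{T|X}\,d\xi(\pi)\Big)-\int H(\pi Q_{T|X})\,d\xi(\pi),\label{eq:xi}
\end{equation}
where $\pi Q_{T|X}$ is the output PMF under input $\pi$. The right side is continuous on the weakly compact set of all probability measures $\xi$. We say that \eqref{eq:C} has a \emph{unique maximizer} if exactly one $\xi$ attains it.

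\begin{theorem}[Tight Cases]\label{thm:exact}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] Let the main channel be a BSC with crossover probability $p<1/2$. For $\lambda\geq0$, let $d\in[0,1/2]$ satisfy $1-h(d)=\min\{1,\lambda/\ab\}$. Then
\begin{equation}
\Cc(\alpha,\lambda)=\max_{q\in[0,1/2]}\big[\alpha h(q)+\ab h(q*d)-h(q*p)\big].\label{eq:bsc}
\end{equation}
This is positive if and only if $\alpha+\ab(1-2d)^2<(1-2p)^2$.
\item[(b)] Let the main channel erase each symbol of $\cX$ with probability $p<1$ and deliver it unchanged otherwise. For $\lambda\geq0$,
\[
\Cc(\alpha,\lambda)=\Cm(\alpha,\lambda)=\big[(1-p-\alpha)\log|\cX|-\lambda\big]^+.
\]
\item[(c)] Let the main channel be any DMC for which $C(\alpha)>0$ and \eqref{eq:C} has a unique maximizer. As $\lambda\downarrow0$,
\[
\Cc(\alpha,\lambda)=C(\alpha)-s^\star\lambda+o(\lambda),\qquad s^\star=\sup_{U-X-T:\ I(X;T)>0}\frac{I(U;T)}{I(X;T)},
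\]
where the strong data processing constant $s^\star$ \cite{AGKN} is evaluated at that maximizer.
\end{enumerate}
\end{theorem}

\begin{remark}
Forwarding tapped symbols is not the best use of the link. On a BSC with $0<\lambda<\ab$, forwarding gives the bound $C(\alpha+\lambda)$, which is positive as long as $\alpha+\lambda<(1-2p)^2$. Since $(1-2d)^2>1-h(d)$ for $0<d<1/2$, part (a) shows that the capacity vanishes on a strictly larger set of channels.
\end{remark}

\subsection{Proofs}

\subsubsection{Theorem~\ref{thm:com}}
For $\lambda>0$ the upper bound is Proposition~\ref{prop:converse}. For $\lambda=0$ it is \cite[Theorem 2]{GCP}, since $\overline C(\alpha,0)=C(\alpha)$. If $R<\underline C(\alpha,\lambda)$, then by \eqref{eq:IB} there are $Q_{U,X}$ and $\tilde R$ with
\[
\alpha I(U;X)+\ab\,\Gamma(\lambda/\ab)<\tilde R<I(U;Y)-R.
\]
The argument of Section~\ref{sec:direct}, with Lemma~\ref{lem:protocol} in place of Lemma~\ref{lem:program}, shows that $R$ is achievable.

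\subsubsection{Theorem~\ref{thm:exact}(a)}
For $q\in[0,1]$, let $f(q)$ be the expression maximized in \eqref{eq:bsc}. It is symmetric about $1/2$, and $f(1/2)=0$.

For the direct part, let $X$ be uniform and let $U$ be its output through a BSC with crossover probability $q$. Every feasible $T$ has $H(X|T)\geq h(d)$. Mrs.\ Gerber's lemma \cite{WZ} states that this implies $H(U|T)\geq h(q*d)$. Hence $\underline C(\alpha,\lambda)\geq f(q)$.

For the converse, let $Q_{T|X}$ be a BSC with crossover probability $d$, which is feasible for every $Q_X$. Fix a value of $V$, and let $\pi_U$ be the conditional probability of $X=1$ given $U$ and that value. The contribution to \eqref{eq:J} is $\E f(\pi_U)-f(\E\pi_U)$. We bound it through the shape of $f$, in the manner of \cite{OU}. Put $r_p=(1-2p)^2$, $r_d=(1-2d)^2$ and $y=(1-2q)^2$. For $0<q<1$,
\begin{align*}
-\frac{\ln2}{4}f''(q)&=\frac{\alpha}{1-y}+\frac{\ab r_d}{1-r_dy}-\frac{r_p}{1-r_py}\\
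&=\frac1{(1-y)(1-r_py)}\bigg[\alpha(1-r_p)-\ab(r_p-r_d)\frac{1-y}{1-r_dy}\bigg].
\end{align*}
The bracket is nonnegative if $r_d\geq r_p$, and nondecreasing in $y$ otherwise. Thus there is $q_0\in[0,1/2]$ such that $f$ is concave on $[0,q_0]$ and convex on $[q_0,1-q_0]$.

Let $q^\star$ maximize $f$ on $[0,q_0]$. Then $f$ is concave and nondecreasing on $[0,q^\star]$, and nonincreasing on $[q^\star,1/2]$. In particular, $0\leq f\leq f(q^\star)$ on $[q^\star,1-q^\star]$. Replacing $f$ by the constant $f(q^\star)$ on this interval gives a concave function $\hat f$ with $f\leq\hat f\leq f+f(q^\star)$. By Jensen's inequality,
\[
\E f(\pi_U)-f(\E\pi_U)\leq\hat f(\E\pi_U)-f(\E\pi_U)\leq f(q^\star).
\]
This proves \eqref{eq:bsc}. At $y=0$ the bracket equals $\alpha+\ab r_d-r_p$. If this is nonnegative, $f$ is concave and its maximum is $f(1/2)=0$. If it is negative, $f$ has a strict local minimum at $1/2$, so its maximum is positive.

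\subsubsection{Theorem~\ref{thm:exact}(b)}
A uniform $U=X$ gives $C(\alpha)\geq(1-p-\alpha)\log|\cX|$, and the lower bounds follow from Theorems~\ref{thm:mem} and~\ref{thm:com}. For the upper bounds, let $T=X$ with probability $\tau=\min\{1,\lambda/(\ab\log|\cX|)\}$, and let $T$ be an erasure otherwise. This is feasible for every $Q_X$, and
\[
J=(1-p-\alpha-\ab\tau)I(U;X|V)\leq\big[(1-p-\alpha)\log|\cX|-\lambda\big]^+.
\]
Both capacities are at most $\overline C(\alpha,\lambda)$, which gives the claim.

\subsubsection{Theorem~\ref{thm:exact}(c)}
Let $\xi^\star$ be the maximizer, and let $I^\star$ denote mutual information under it. Since $\Gamma(r)\leq s^\star r$, we have $\underline C(\alpha,\lambda)\geq C(\alpha)-s^\star\lambda$.

For the upper bound, fix a channel from $X$ to $T_0$ with $I^\star(X;T_0)>0$. For each input PMF, let $T=T_0$ with probability $\tau=\min\{1,\lambda/(\ab I(X;T_0))\}$, and let $T$ be an erasure otherwise. This is feasible. Hence for each $\lambda>0$ we can choose $Q_{V,U,X}$ with
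\begin{equation}
\overline C(\alpha,\lambda)-\lambda^2\leq\big[I(U;Y|V)-\alpha I(U;X|V)\big]-\ab\tau I(U;T_0|V).\label{eq:near}
\end{equation}
Let $\xi_v$ represent $Q_{U,X|V=v}$. The bracket in \eqref{eq:near} is the average over $V$ of the objective of \eqref{eq:C} at $\xi_V$. It is at most $C(\alpha)$, and it tends to $C(\alpha)$ as $\lambda\downarrow0$ because $\overline C(\alpha,\lambda)\geq C(\alpha)-\lambda$.

By compactness and uniqueness, the objective stays bounded away from $C(\alpha)$ outside any open neighborhood of $\xi^\star$. So $\xi_V\to\xi^\star$ in probability. It follows that $Q_X$ tends to the optimal input PMF, and, by \eqref{eq:xi}, that $I(U;T_0|V)\to I^\star(U;T_0)$. Substituting in \eqref{eq:near},
\[
\overline C(\alpha,\lambda)\leq C(\alpha)-\lambda\frac{I^\star(U;T_0)}{I^\star(X;T_0)}+o(\lambda).
\]
The ratio can be taken arbitrarily close to $s^\star$, which completes the proof.

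\section{Summary and Concluding Remarks}\label{sec:summary}

The SS-capacity of the WTC II does not depend on any symbol remaining unseen. For every DMC, each rate below $C(\alpha)$ is achievable against $\log(\delta n)$ eavesdroppers who exchange $\delta n$ bits, and against one eavesdropper who repeatedly reads from $\delta n$ packets with $\delta n$ bits of memory, for a suitable $\delta>0$. For disjoint taps and linear communication, we found the capacity of binary symmetric and erasure main channels, and the first-order loss for every channel with positive $C(\alpha)$ and a unique maximizer.

Three questions remain open. The first is the exact value of $\Cm$ and $\Cc$ for a general DMC at $\lambda>0$. The second is whether the rate \eqref{eq:lower} survives overlapping taps; our proof uses disjointness to factor the likelihood of a transcript. The third is whether Corollary~\ref{cor:coalition} holds for substantially more than $\log n$ arbitrary sets. In that regime the packets can shrink to single positions, and the simulation in Lemma~\ref{lem:program} no longer compresses each window to $\alpha nI(U;X)$ bits.

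\appendix[Proof of Lemma~\ref{lem:image}]

Given $\bX=\bx\in\cA$, the variable $i(\bU;\bx)$ is a sum of $k\leq n$ independent, uniformly bounded terms. Its mean is
\[
\sum_xN(x|\bx)D(Q_{U|X=x}\|Q_U)\leq kI(U;X)+\eta n\sum_xD(Q_{U|X=x}\|Q_U).
\]
For small $\eta$ and $\beta$, Hoeffding's inequality gives the bound on the first event in \eqref{eq:events}.

For the second event we use a change of measure (cf.\ \cite{Marton,TW}). Put $b=ka+\theta\log\frac1{Q(\cA)}+\epsilon n$ and $\cD=\{\bu:\phi(\bu)>2^b\}$. Since $\E_Q\phi=1$, we have $Q(\cD)\leq2^{-b}$. Suppose that $\PP(\bU\in\cD|\bX\in\cA)>2^{-\beta n}$. Let $(\tilde\bU,\tilde\bX)$ have the PMF $Q$ conditioned on $\cD\times\cA$. Its divergence from $Q$ conditioned on $\bX\in\cA$ is at most $\beta n$. The chain rule and the support of $\tilde\bU$ give
\begin{equation}
D\big(P_{\tilde\bU|\tilde\bX}\big\|Q^k_{U|X}\big|P_{\tilde\bX}\big)\leq\beta n,\qquad D(P_{\tilde\bX}\|Q_X^k)\leq\log\frac1{Q(\cA)}+\beta n,\qquad D(P_{\tilde\bU}\|Q_U^k)\geq b.\label{eq:three}
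\end{equation}

Let $\bU'$ be the output of $Q^k_{U|X}$ on input $\tilde\bX$. Apply F4 for each value of $\tilde\bX$ and average. This couples $\tilde\bU$ and $\bU'$ with expected Hamming distance at most $\sqrt\beta\,n$. For $\beta\leq1/4$, Fano's inequality applied to each coordinate, together with concavity, gives
\[
|H(\tilde\bU)-H(\bU')|\leq n\big(h(\sqrt\beta)+\sqrt\beta\log|\cU|\big).
\]
The expectations of $\log(1/Q_U^k)$ under the two PMFs differ by at most $\sqrt\beta\,n\max_u\log(1/Q_U(u))$. For small $\beta$, \eqref{eq:three} therefore implies
\begin{equation}
b\leq D(P_{\bU'}\|Q_U^k)+\epsilon n/4.\label{eq:transport}
\end{equation}

Let $\pi_i$ be the conditional PMF of $\tilde X_i$ given $U'_1,\dots,U'_{i-1}$. These variables depend on $\tilde X_i$ only through $\tilde X_1,\dots,\tilde X_{i-1}$. The chain rule and convexity give
\[
D(P_{\bU'}\|Q_U^k)=\sum_{i=1}^k\E D(\pi_iQ_{U|X}\|Q_U),\qquad D(P_{\tilde\bX}\|Q_X^k)\geq\sum_{i=1}^k\E D(\pi_i\|Q_X).
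\]
Consider the upper concave envelope of $\pi\mapsto D(\pi Q_{U|X}\|Q_U)-\theta D(\pi\|Q_X)$. Its value at $Q_X$ is $\sup_T[I(U;T)-\theta I(X;T)]\leq a$. Since $Q_X$ has full support, the envelope has a supergradient there. So there is a vector $c$, depending only on $Q_{U,X}$ and $\theta$, with
\[
D(\pi Q_{U|X}\|Q_U)\leq a+\theta D(\pi\|Q_X)+\sum_xc(x)\big(\pi(x)-Q_X(x)\big)\quad\text{for all }\pi.
\]
Apply this to each $\pi_i$ and sum. We have $\sum_i\E\pi_i(x)=\E N(x|\tilde\bX)$, and $\tilde\bX$ is $\eta$-balanced. By \eqref{eq:three},
\[
D(P_{\bU'}\|Q_U^k)\leq ka+\theta\log\frac1{Q(\cA)}+\beta n+\eta n\sum_x|c(x)|.
\]
If $\beta+\eta\sum_x|c(x)|\leq\epsilon/2$, this contradicts \eqref{eq:transport}. All requirements on $\eta$ and $\beta$ are independent of $n$, $k$ and $\cA$, so the lemma follows.

\end{document}
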